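# Routing by Importance in Principal-Agent Priority Queues: When Is a Fair Coin Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal distributes tasks among identical agents, each of whom ranks his queue by task importance plus independent Gaussian noise. We ask whether memoryless routing should depend on importance. For two agents with equal workloads, and atomless importance with all exponential moments, a fair coin minimizes the importance-weighted sojourn time if and only if an explicit Schrödinger operator is nonnegative. Otherwise every optimal rule is deterministic. For Gaussian importance this gives a sharp threshold in the alignment between principal and agents. We also find the optimal heavy-traffic cost for any fixed number $n$ of agents. For importance uniform on $[0,1]$, optimal routing asymptotically divides the cost of random assignment by $n$ when workloads must be equal, and by $n^2$ when they may differ. For Gaussian importance and equal workloads, it raises the alignment to an explicit effective value.

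**Index Terms.** Heavy traffic, principal-agent problem, priority queues, static routing

## I. Introduction

Work that any of several people can do is often handed out at random. The practice is simple, and it gives everyone the same amount and the same mix of work. However, the person who hands out the work seldom controls the order in which it is done. An overloaded worker postpones whatever he ranks lowest, and some of those tasks matter a great deal to the sender.

Sharma, Jagannathan, and Varshney [1] modeled this situation as a principal-agent priority queue. A task has importance $X$ to the principal, the agent serves tasks in the order of an interest that is only correlated with $X$, and the principal pays $\mathbb E[XD]$, where $D$ is the sojourn time. With two agents, she may choose the destination of a task as a function of $X$.

Lemma 1 of [1] states that the cost depends on the routing function only through its mean, so that looking at $X$ would neither help nor hurt. The derivation takes the law of a task, given its destination, to be the unconditional law. This is valid only for constant routing functions, and the lemma does not hold in general. An agent's ranking mistakes depend on which tasks he has to compare, and the principal controls that. This leads to our question: *can she counteract the misalignment of identical agents just by choosing which tasks share a queue?*

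### A. Routing as a remedy for misalignment

Two effects compete. Giving each agent the same mix spreads the important tasks evenly. Giving an agent tasks that are far apart in importance makes his ranking more reliable. The resulting optimization problem is infinite-dimensional and in general not convex.

We first consider two agents with equal workloads. An exact identity for the cost shows that a fair coin is globally optimal as soon as it passes the second-order test. When it fails the test, every optimal rule cuts the importance axis into intervals and assigns them alternately. For Gaussian importance, the coin is optimal for every positive alignment at utilization up to $5/6$. As the utilization tends to one, it stays optimal only for almost perfectly aligned agents. We then consider $n$ agents in heavy traffic, and obtain matching upper and lower bounds on the optimal cost for uniform and for Gaussian importance.

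Static allocation of customer types to parallel servers has been studied for first-come-first-served queues by Borst [2] and Cao et al. [3], and jointly with the choice of sequencing by Sethuraman and Squillante [4]. The benefit of unequal loads is known in size-based dispatching [5]. In these works the servers have no ranking of their own. Priorities based on noisy information go back to van der Zee and Theil [6], and were developed by Argon and Ziya [7] and Singh et al. [8]. These papers ask how to turn signals into priorities for a given population of tasks. Lee et al. [9] study many reviewers with misclassified jobs, but take the assignment to reviewers to be random and optimize the scheduling. Here the scheduling is out of the designer's hands, and the population seen by each server is the decision. We know of no earlier solution to this problem.

Two classical devices enter the proofs: Gaussian integration by parts [10], and Jacobi's ground-state substitution from Sturm–Liouville theory.

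## II. System Model and Notation

We use the priority-variation model of [1, Sec. IV-A] with $n\ge2$ identical agents. The number of arrivals per slot is Poisson with mean $\lambda$, service times are geometric with mean $1/\mu$, and service is preemptive resume. The utilization is $a=\lambda/(n\mu)\in(0,1)$.

Tasks are i.i.d. Throughout, the importance $X$ has no atoms and satisfies $\mathbb E e^{t|X|}<\infty$ for all $t$. The agent who receives a task gives it priority
$$Z=\rho X+\sigma N,\qquad 0<\rho<1,\quad \sigma=\sqrt{1-\rho^2},$$
where $N$ is an independent standard Gaussian. Larger $Z$ is served first. For standard Gaussian $X$, the alignment $\rho$ is the correlation used in [1]. We write $\phi,\Phi$ for the standard Gaussian density and distribution function, $k$ for the density of $\sigma N$, and $F$ for the distribution function of $Z$. Integrals without limits are over $\mathbb R$.

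A *routing* $p$ sends a task of importance $x$ to agent $i$ with probability $p_i(x)$, independently of everything else. Agent $i$ receives the share $q_i=\mathbb E\,p_i(X)$. The fraction of his capacity left over by tasks of priority above $z$ is
$$s_i(z)=1-na\,\mathbb E\big[p_i(X)\mathbf 1_{\{Z>z\}}\big].$$
We only consider stable routings, for which $\varepsilon_i=s_i(-\infty)=1-naq_i>0$ for all $i$. A routing is *balanced* if every $q_i=1/n$. The *fair coin* $p^\circ$ has $p_i\equiv1/n$. Routings that agree almost surely are identified. For every routing,
$$\frac1n\sum_i s_i(z)=s(z):=1-a+aF(z), \tag{1}$$
and under the fair coin every $s_i$ equals $s$.

A task that faces higher-priority arrivals at rate $\lambda_z$ has mean sojourn time $(2\mu-2\mu\lambda_z+\lambda_z^2)/(2(\mu-\lambda_z)^2)$; see [1, Sec. III-A] and [11]. At agent $i$ this equals $\frac12+\kappa s_i(z)^{-2}$, where $\kappa=(2-\mu)/(2\mu)$. The principal's cost is therefore
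$$C(p)=\mathbb E[XD]=\tfrac12\mathbb EX+\kappa J(p),\qquad J(p)=\sum_i\mathbb E\left[\frac{p_i(X)\,X}{s_i(Z)^2}\right]. \tag{2}$$

Since $\mathbb E[p_i(X)g(Z)]=\frac1{na}\int g\,s_i'\,dz$, we have
$$\mathbb E\big[p_i(X)s_i(Z)^{-2}\big]=q_i/\varepsilon_i. \tag{3}$$
Thus all balanced routings have the same mean sojourn time, and adding a constant to $X$ does not affect comparisons among them. In particular, comparisons of balanced routings for standard Gaussian importance carry over to the large positive means assumed in [1].

## III. Two-Agent Routing

We begin by expressing the cost through the leftover capacities alone.

**Lemma 1.** For any $n$ and any routing, $na\rho\,J(p)=\sum_i\mathcal E(s_i)$, where
$$\mathcal E(s_i)=\int\left(\frac1{s_i}-\frac{\mathbf 1_{\{z<0\}}}{\varepsilon_i}-\mathbf 1_{\{z>0\}}+2\sigma^2\frac{(s_i')^2}{s_i^3}\right)dz .$$

*Proof:* See Appendix A.

The term $1/s_i$ is convex and favors equal treatment of the agents. The last term is due to misalignment, and it is not convex.

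For the rest of this section let $n=2$. Define
$$b=\frac{s'}{s},\qquad W=\frac34b^2-\frac32b',\qquad \Gamma=\sup_{0\ne y\in H^1(\mathbb R)}\frac{\int\big(Wy^2-(y')^2\big)dz}{\int y^2\,dz}.$$
So $-\Gamma$ is the bottom of the spectrum of the Schrödinger operator $-d^2/dz^2-W$. It does not depend on the routing.

**Lemma 2.** For a two-agent routing put
$$\eta=\frac{s_1-s_2}{s_1+s_2},\qquad r=\frac{\eta}{\sqrt{1-\eta^2}},\qquad y=\frac r{\sqrt s}.$$
Then
$$a\rho\,\big(J(p)-J(p^\circ)\big)=\mathcal Q(y)+6\sigma^2\int\frac{\eta^2(r')^2}{s}\,dz, \tag{4}$$
where
$$\mathcal Q(y)=\int\Big(y^2-y(-\infty)^2\mathbf 1_{\{z<0\}}+2\sigma^2\big((y')^2-Wy^2\big)\Big)dz.$$
For a balanced routing, $y(-\infty)=0$ and $y\in H^1(\mathbb R)$.

*Proof:* See Appendix A.

Identity (4) holds however far $p$ is from the coin, and its last term is nonnegative. This is what turns a local test into a global one.

### A. Equal workloads

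Call a routing an *interval rule* if there is a set of switching points, finite in every bounded interval, such that each complementary interval is assigned entirely to one agent.

**Proposition 1.** Consider two agents and balanced routings.

1. If $2\sigma^2\Gamma\le1$, the fair coin is the unique optimal routing.
2. If $2\sigma^2\Gamma>1$, the fair coin is not optimal. An optimal routing exists, and every optimal routing is an interval rule.
3. For fixed $\rho$ and a fixed law of $X$, the first case holds for all sufficiently small $a$, and the second for all $a$ sufficiently close to one.

*Proof:* See Appendix B.

There is no regime in which a biased coin is best. *The principal should either ignore importance or let it determine the destination.* In neither case is the cost determined by the shares alone.

### B. Gaussian importance

If $X$ is standard Gaussian, so is $Z$ for every $\rho$, and $\Gamma$ depends only on $a$. Define
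$$\rho_c(a)=\sqrt{1-\frac1{2\Gamma}}\ \text{ if }\Gamma>\tfrac12,\qquad \rho_c(a)=0\ \text{ otherwise}.$$

**Proposition 2.** Consider two agents, standard Gaussian $X$, and balanced routings.

1. The fair coin is optimal if and only if $\rho\ge\rho_c(a)$.
2. Let $B>0$ be the solution of $\phi(B)/B-\Phi(-B)=(1-a)/a$. Then
$$\tfrac34\Big(B-\sqrt{2/3}\Big)_+^2\ \le\ \Gamma\ \le\ \min\Big\{B^2,\ \tfrac34B^2+\tfrac32\Big\}. \tag{5}$$
Consequently $\rho_c(a)=0$ for $a\le5/6$, $\rho_c(a)>0$ for $a\ge0.99$, and
$$1-\rho_c(a)^2\sim\frac1{3\log\frac1{1-a}}\qquad\text{as }a\to1.$$
3. Suppose $\rho_c(a)>0$, and fix any nonempty open interval. For all $\rho<\rho_c(a)$ sufficiently close to $\rho_c(a)$, every optimal routing has a switching point in that interval.

*Proof:* See Appendix C.

Thus, as the alignment rises to the threshold, the optimal rules approach the coin by alternating on ever finer intervals.

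*Example.* The single-agent plots in [1, Sec. III-A] use utilization $2/3$. At this utilization, every balanced rule that depends on importance is strictly worse than the coin, for every $\rho\in(0,1)$. At utilization $0.999$ we have $2.4<B<2.5$, and (5) gives $0.85<\rho_c<0.96$. There, even two agents with alignment $0.85$ should be given different kinds of work.

### C. Unequal workloads

The threshold is a feature of equal workloads, and disappears when the shares are free as well.

**Proposition 3.** For two agents and every $a,\rho\in(0,1)$, some stable routing has strictly lower cost than the fair coin.

*Proof:* See Appendix B.

If $X\ge0$, the cost (2) of a constant routing is a symmetric convex function of the shares, so the fair coin is the best constant routing. In that case no rule that ignores importance is optimal. Proposition 3 says nothing about the size of the gain, which we study next.

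## IV. Multi-Agent Routing under Overload

Fix $n$, $\rho$ and $\mu$, and let $a\to1$. Write
$$\varepsilon=1-a,\qquad L=\sqrt{2\log(1/\varepsilon)}.$$
Almost all of an agent's backlog now consists of tasks at the very bottom of his ranking. The principal wants these tasks to be unimportant.

### A. Nonnegative importance

**Proposition 4.** If $X\ge0$, every stable routing satisfies $C(p)\ge C(p^\circ)/n^2$, at every utilization. If $X$ is uniform on $[0,1]$, then as $a\to1$,
$$C(p^\circ)\sim\frac{\kappa\sigma}{\rho L\varepsilon},\qquad \frac{\inf_{p\text{ balanced}}C(p)}{C(p^\circ)}\to\frac1n,\qquad \frac{\inf_{p\text{ stable}}C(p)}{C(p^\circ)}\to\frac1{n^2}.$$

*Proof:* See Appendix D.

The two limits do not depend on the alignment. Both are attained by rules with three bands:

- A thin band of the least important tasks is shared by agents $2,\dots,n$.
- The next band, of probability about $1/n$, goes to agent 1.
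- All more important tasks are shared by agents $2,\dots,n$.

Agents $2,\dots,n$ see a gap in importance, so their backlogs fill with nearly worthless tasks. Only agent 1 contributes to the leading order of the cost, which gives one factor of $n$. If workloads may differ, nearly all spare capacity can be left with him, which gives the other.

### B. Gaussian importance

For centered importance the cost of a well-aligned queue is negative, as in [1, Sec. III-A]. We measure the gain by the alignment that the fair coin would need in order to match it.

**Proposition 5.** Let $X$ be standard Gaussian. As $a\to1$,
$$C(p^\circ)\sim-\rho\,\frac{\kappa L}{\varepsilon},\qquad \inf_{p\text{ balanced}}C(p)\sim-\frac{\rho+(n-1)\hat\rho}{n}\cdot\frac{\kappa L}{\varepsilon},$$
where
$$\hat\rho=\begin{cases}2\rho\sqrt{1-\rho^2},&\rho<1/\sqrt2,\\ 1,&\rho\ge1/\sqrt2.\end{cases}$$

*Proof:* See Appendix E.

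Three-band rules again approach the optimum. If $\rho=\sin\alpha$, then $\hat\rho=\sin\min\{2\alpha,\pi/2\}$. So routing doubles the angle $\alpha$, up to perfect alignment, for all agents but one. In particular, for $\rho\ge1/\sqrt2$, all agents but one perform to leading order as if they shared the principal's interests, and the effective misalignment falls from $1-\rho$ to $(1-\rho)/n$.

## V. Conclusion

A principal who cannot dictate the order of service can still decide which tasks are compared with one another. For two identical agents with equal workloads, we determined exactly when this helps, and showed that optimal routing then becomes deterministic. For uniform and Gaussian importance we found how much it helps in heavy traffic.

The exact criterion relies on Gaussian noise and on there being two agents, and we have not found its counterpart for $n\ge3$. Propositions 4 and 5 are limits on the slowly growing scale $L$, so they should not be read as estimates at moderate utilization.

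## Appendix A: Proofs of Lemmas 1 and 2

For all $j\ge0$ and $t>0$ we have $|k^{(j)}(u)|\le c_{j,t}e^{-t|u|}$. Since $X$ has all exponential moments, $\mathbb E[h(X)k^{(j)}(z-\rho X)]$ decays faster than every exponential as $|z|\to\infty$, for any bounded $h$. The same is then true of all derivatives of $s_i$, and of the difference between $s_i$ and its limit at either end. Also $\varepsilon_i\le s_i\le1$. These facts justify the integrations by parts below.

*Lemma 1.* Let $g=s_i^{-2}$. Gaussian integration by parts, conditionally on $X$, gives $\mathbb E[p_i(X)Ng(Z)]=\sigma\mathbb E[p_i(X)g'(Z)]$. Since $\rho X=Z-\sigma N$,
$$na\rho\,\mathbb E[p_i(X)Xg(Z)]=\int(zg-\sigma^2g')\,s_i'\,dz=-\int z\Big(\frac1{s_i}\Big)'dz+2\sigma^2\int\frac{(s_i')^2}{s_i^3}dz.$$
Integrating the first term by parts on each half-line gives $\mathcal E(s_i)$. Summing over $i$ proves the lemma. ∎

*Lemma 2.* Put $\psi=s^{-1/2}$, so that $W=3\psi''/\psi$ and $y=\psi r$. By (1), $s_{1,2}=s(1\pm\eta)$. Hence $s_i^{-1/2}=\psi u_i$ with $u_{1,2}=(1\pm\eta)^{-1/2}$, and
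$$\frac1{s_i}=\psi^2u_i^2,\qquad \frac{2(s_i')^2}{s_i^3}=8\big((\psi u_i)'\big)^2.$$
Using $r'=\eta'(1-\eta^2)^{-3/2}$, we compute
$$\frac{u_1^2+u_2^2}2=1+r^2,\qquad \frac{(u_1')^2+(u_2')^2}2=\frac{(\eta')^2(1+3\eta^2)}{4(1-\eta^2)^3}=\frac{(1+3\eta^2)(r')^2}4 .$$
By Lemma 1, the left side of (4) is $\frac12(\mathcal E(s_1)+\mathcal E(s_2))-\mathcal E(s)$. The terms without derivatives contribute $\int(y^2-y(-\infty)^2\mathbf 1_{\{z<0\}})\,dz$. The others contribute
$$\begin{aligned}&8\sigma^2\int\Big((\psi')^2r^2+\psi\psi'(r^2)'+\tfrac14\psi^2(1+3\eta^2)(r')^2\Big)dz\\ &\qquad=\sigma^2\int\Big(-8\psi\psi''r^2+2\psi^2(r')^2+6\psi^2\eta^2(r')^2\Big)dz.\end{aligned}$$
The same integration by parts gives $\int\psi^2(r')^2=\int\big((y')^2+\psi\psi''r^2\big)$. Substituting this and $\psi\psi''r^2=Wy^2/3$ yields (4). For a balanced routing, $s_1-s_2$ is a Schwartz function, and hence so is $y$. ∎

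## Appendix B: Proofs of Propositions 1 and 3

Write $p_{1,2}=(1\pm h)/2$. Balanced routings correspond to the set
$$\mathcal H=\{h:\ |h|\le1,\ \mathbb Eh(X)=0\}.$$
For any bounded $h$ let
$$H_h(z)=-\mathbb E\big[h(X)\mathbf 1_{\{Z>z\}}\big],\qquad y_h=a\,s^{-3/2}H_h.$$
Then $s_{1,2}=s\pm aH_h$. We use twice over that convolution with $k$ is injective on tempered distributions, because the Fourier transform of $k$ has no zeros, and that it produces real-analytic functions.

**Step 1: Optimality of the coin.** Suppose $2\sigma^2\Gamma\le1$ and $h\in\mathcal H$. Both terms on the right of (4) are nonnegative. If the second vanishes, then $\eta\eta'\equiv0$. Since $\eta(+\infty)=0$, this forces $\eta\equiv0$. Then $H_h'(z)=\mathbb E[h(X)k(z-\rho X)]$ vanishes identically, and $h(X)=0$ almost surely by injectivity. This proves part 1.

**Step 2: Routings supply enough directions.** We claim that the functions $H_h$, with $h$ bounded and $\mathbb Eh(X)=0$, are dense in the Schwartz space $\mathcal S$. For such $h$,
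$$H_h=\mathbb E[h(X)e_X],\qquad e_x(z)=-\int_0^{\rho x}k(z-v)\,dv,$$
and the Schwartz seminorms of $e_x$ grow polynomially in $x$. Suppose that a tempered distribution $T$ annihilates all these $H_h$. The analytic function
$$G_T(x)=\langle T,e_x\rangle=-\int_0^{\rho x}(T*k)(v)\,dv$$
then satisfies $\mathbb E[h(X)G_T(X)]=0$ for all such $h$. So $G_T(X)$ is almost surely constant. Since $X$ has no atoms, $G_T$ has an uncountable level set, and is therefore constant. Thus $T*k=0$ and $T=0$. The Hahn–Banach theorem gives the claim. Multiplication by $s^{-3/2}$ is an automorphism of $\mathcal S$, so the corresponding $y_h$ are dense as well.

**Step 3: Failure of the coin.** For bounded $h$ and small $t$, the routing $(1\pm th)/2$ is stable and has $\eta=taH_h/s$. By (4),
$$a\rho\big(J(p)-J(p^\circ)\big)=t^2\mathcal Q(y_h)+O(t^4). \tag{6}$$
If $2\sigma^2\Gamma>1$, then $\mathcal Q$ is negative somewhere on $H^1$. It is continuous on $H^1$ because $W$ is bounded. Step 2 therefore gives a bounded $h$ with $\mathbb Eh(X)=0$ and $\mathcal Q(y_h)<0$. By (6), the coin is not optimal among balanced routings.

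**Step 4: Existence.** The set $\mathcal H$ is weak-$*$ sequentially compact in $L^\infty$ of the law of $X$. Suppose $h_j\to h$ in this topology and $\rho_j\to\rho\in(0,1)$. The corresponding functions $s_{i,j}$ converge pointwise to $s_i$. They are uniformly Lipschitz and take values in $[1-a,1]$. By dominated convergence,
$$X\,s_{i,j}(\rho_jX+\sigma_jN)^{-2}\to X\,s_i(Z)^{-2}\quad\text{in }L^1.$$
By (2), $J$ is jointly continuous in $(h,\rho)$. In particular it attains its minimum on $\mathcal H$.

**Step 5: Structure.** Let $h\ne0$ be a minimizer. Define
$$m(u,v,w)=-\frac1{u^2}-\frac{4\sigma^2w}{u^3}+\frac{6\sigma^2v^2}{u^4},\qquad M=m(s_1,s_1',s_1'')-m(s_2,s_2',s_2'')\in\mathcal S.$$
The first variation of $\mathcal E$ at $s_i$, in directions from $\mathcal S$, is $m(s_i,s_i',s_i'')$. By Lemma 1, the derivative of $J$ in a bounded mean-zero direction $g$ is therefore
$$\frac1{2\rho}\int MH_g\,dz=\mathbb E[g(X)G(X)],\qquad G(x)=-\frac1{2\rho}\int M(z)\,\Phi\Big(\frac{\rho x-z}\sigma\Big)dz .$$
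Since $\mathcal H$ is convex, $h$ minimizes $\tilde h\mapsto\mathbb E[\tilde h(X)G(X)]$ on $\mathcal H$. Let $c$ be a median of $G(X)$. Then
$$\mathbb E[\tilde h(X)G(X)]=\mathbb E[\tilde h(X)(G(X)-c)]\ge-\mathbb E|G(X)-c|,$$
and equality is attainable in $\mathcal H$ because $c$ is a median. Hence $h=-\operatorname{sgn}(G-c)$ almost surely on $\{G\ne c\}$.

The function $G$ is analytic. If it is not constant, $\{G=c\}$ is locally finite and has probability zero, so $h$ is an interval rule.

Suppose instead that $G$ is constant. Since $G'(x)=-\frac12(M*k)(\rho x)$, we get $M\equiv0$. Put $d=s_1-s_2$. On the relevant range the partial derivatives of $m$ are bounded and $\partial m/\partial w\le-4\sigma^2$. The mean value theorem then gives $|d''|\le K(|d|+|d'|)$ for some constant $K$. By Grönwall's inequality, either $d\equiv0$, or $d^2+(d')^2\ge c_1e^{-c_2z}$ on $z\ge0$ for some $c_1,c_2>0$. The latter is impossible, because $d$ and $d'$ decay faster than every exponential. So $d\equiv0$, and $h=0$ as in Step 1, a contradiction. Together with Steps 3 and 4, this proves part 2.

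**Step 6: Light and heavy traffic.** As $a\to0$, $\Gamma\le\sup W=O(a)$. For the other limit, integration by parts gives
$$\int\big(Wy^2-(y')^2\big)=\int\Big(\tfrac34b^2y^2+3byy'-(y')^2\Big)\ge\int\Big(\tfrac38b^2y^2-7(y')^2\Big).$$
Let $y$ be the trapezoid that equals one on $[z,z+1]$ and vanishes outside $[z-1,z+2]$. Then $\int y^2=5/3$ and $\int(y')^2=2$, while
$$\int b^2y^2\ge\Big(\int_z^{z+1}b\Big)^2\longrightarrow\Big(\log\frac{F(z+1)}{F(z)}\Big)^2\qquad(a\to1).$$
This limit is unbounded in $z$, since $F$ decays faster than every exponential at $-\infty$. Hence $\Gamma\to\infty$, which proves part 3. ∎

**Proof of Proposition 3.** Let $y_1$ denote $y_h$ for $h\equiv1$, and let $\ell=y_1(-\infty)$, which is nonzero. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. For $R>0$ the function $\ell\chi(\cdot+R)$ lies in $y_1+\mathcal S$, and
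$$\mathcal Q\big(\ell\chi(\cdot+R)\big)\le\ell^2\Big(-R+2\sigma^2\int\big((\chi')^2+|W|\big)dz\Big).$$
This is negative for large $R$. Moreover, $g\mapsto\mathcal Q(y_1+g)$ is continuous on $\mathcal S$. By Step 2 there is a bounded mean-zero $h_0$ with $\mathcal Q(y_{1+h_0})<0$. Now apply (6) with $h=1+h_0$. ∎

## Appendix C: Proof of Proposition 2

Part 1 is Proposition 1 with $\sigma^2=1-\rho^2$.

**Shape of $b$.** Here $b=a\phi/(1-a+a\Phi)$. With $\xi=z+b$ we have $b'=-b\xi$. We claim that $b\xi<1$. This is clear where $\xi\le0$. Elsewhere, since $b\le b_0:=\phi/\Phi$,
$$b\xi\le b_0(z+b_0)=1-\operatorname{var}(N\mid N\le z)<1.$$
Thus $b'>-1$ and $(\log b)''=-(1+b')<0$. So $b$ is log-concave, and has its maximum at the unique zero of $\xi$. If this zero is $-B$, then $\max b=b(-B)=B$, which is the equation in part 2. Its left side,
$$g(B)=\frac{\phi(B)}B-\Phi(-B)=\int_B^\infty\frac{\phi(t)}{t^2}\,dt,$$
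decreases strictly from $\infty$ to $0$.

**Upper bounds.** Since $b'>-1$, we have $\Gamma\le\sup W\le\frac34B^2+\frac32$. Next let $w=\frac32b-B$. For $y\in H^1$,
$$0\le\int(y'-wy)^2=\int\big((y')^2+(w'+w^2)y^2\big).$$
Therefore
$$\Gamma\le\sup(W+w'+w^2)=\sup\big(B^2-3b(B-b)\big)\le B^2.$$

**Lower bound.** Take $y=b^{m/2}$ with $m>0$. Since $\int b^mb'=0$, we have $\int Wy^2=\frac34\int b^{m+2}$ and
$$\int(y')^2=\frac{m^2}4\int b^m\xi^2=-\frac m4\int(b^m)'\xi=\frac m4\int b^m(1+b')=\frac m4\int b^m.$$
The function $\beta(t)=b(t-B)/B$ is log-concave with $\beta(0)=1$. So $\beta(\theta t)\ge\beta(t)^\theta$ for $\theta=m/(m+2)$, and
$$\int\beta^{m+2}=\theta\int\beta(\theta t)^{m+2}dt\ge\theta\int\beta^m.$$
It follows that
$$\Gamma\ge\frac34B^2\frac m{m+2}-\frac m4 .$$
Take $m=\sqrt6B-2$ if this is positive, and let $m\to0$ otherwise. This completes the proof of (5).

**Consequences.** We have $g(1/\sqrt2)=0.1996\ldots<1/5$. So $a\le5/6$ implies $\Gamma\le B^2<1/2$. Also $g(\sqrt{8/3})>0.013>1/99$. So $a\ge0.99$ implies $B>2\sqrt{2/3}$, and then $\Gamma>1/2$. Finally, $\log g(B)\sim-B^2/2$ as $B\to\infty$. Hence $B^2\sim2\log\frac1{1-a}$, and (5) gives $\Gamma\sim\frac32\log\frac1{1-a}$. This proves part 2.

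**Switching points.** Let $\rho_j\uparrow\rho_c$ with $\rho_j<\rho_c$, and let $h_j$ be optimal at $\rho_j$. By the joint continuity in Step 4 of Appendix B, any weak-$*$ limit point of $(h_j)$ is at least as good as the coin at $\rho_c$. By uniqueness in Proposition 1, part 1, it is zero. Thus $\mathbb E[h_j(X)\mathbf 1_{\{X\in I\}}]\to0$ for every open interval $I$. If $h_j$ has no switching point in $I$, this expectation has absolute value $\mathbb P(X\in I)>0$. That can happen for only finitely many $j$, which proves part 3. ∎

## Appendix D: Proof of Proposition 4

By (1), $s_i\le ns$. For $X\ge0$, (2) then gives $J(p)\ge J(p^\circ)/n^2$, and hence $C(p)\ge C(p^\circ)/n^2$.

**The backlog law.** The following facts hold for any law of $X$, and are used again in Appendix E. Put $F_i(z)=\mathbb E[p_i(X)\mathbf 1_{\{Z\le z\}}]$, so that $s_i=\varepsilon_i+naF_i$. When $q_i>0$, (3) shows that
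$$\pi_i(A)=\frac{\varepsilon_i}{q_i}\,\mathbb E\big[p_i(X)s_i(Z)^{-2}\mathbf 1_A\big]$$
is a probability law for $(X,N)$. Writing $\pi_i[X]$ for the mean of $X$ under it, we have $J=\sum_i(q_i/\varepsilon_i)\pi_i[X]$. For $a\ge1/2$,
$$\pi_i(A)\le\frac{\mathbb P(A)}{q_i\varepsilon_i},\qquad \pi_i(Z>z)=\frac{\varepsilon_i}{s_i(z)}\cdot\frac{1-s_i(z)}{1-\varepsilon_i}\le\frac{\varepsilon_i}{F_i(z)}. \tag{7}$$

**One queue with uniform importance.** Let $\tilde X$ be uniform on $[0,q]$, and let $\tilde Z=\rho\tilde X+\sigma N$ have distribution function $\tilde F$. Suppose that $q$, $\beta$ and $\varepsilon'/\varepsilon$ have finite positive limits as $\varepsilon\to0$. We claim that
$$\mathbb E\left[\frac{\tilde X}{(\varepsilon'+\beta\tilde F(\tilde Z))^2}\right]\sim\frac{\sigma}{\rho L\varepsilon'\beta}. \tag{8}$$

Given $\tilde Z=z$, the density of $\tilde X$ on $[0,q]$ is proportional to $\exp(\rho zx/\sigma^2-\rho^2x^2/(2\sigma^2))$. Rescaling $x$ by $|z|$ shows that $|z|\,\mathbb E[\tilde X\mid\tilde Z=z]\to\sigma^2/\rho$ as $z\to-\infty$. Also $\Phi((z-\rho q)/\sigma)\le\tilde F(z)\le\Phi(z/\sigma)$. Therefore
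$$\bar x(u):=\mathbb E[\tilde X\mid\tilde F(\tilde Z)=u]\sim\frac\sigma{\rho\sqrt{2\log(1/u)}}\qquad(u\to0),$$
uniformly for $q$ in compact subsets of $(0,\infty)$. The left side of (8) equals
$$\frac1{\varepsilon'}\int_0^{1/\varepsilon'}\frac{\bar x(\varepsilon'v)}{(1+\beta v)^2}\,dv.$$
On $v\le\varepsilon^{-1/2}$, the quantity $L\bar x(\varepsilon'v)$ is bounded and tends pointwise to $\sigma/\rho$. The rest of the integral is $O(\varepsilon^{1/2})$. Dominated convergence gives (8).

**Lower bounds.** Let $X$ be uniform on $[0,1]$. By (8), $J(p^\circ)\sim\sigma/(\rho L\varepsilon)$. This tends to infinity, so the term $\frac12\mathbb EX$ in (2) is negligible. For a balanced routing, $s_i\le\varepsilon+naF$, and so
$$J(p)\ge\mathbb E\big[X(\varepsilon+naF(Z))^{-2}\big]\sim J(p^\circ)/n.$$
The lower bound for all stable routings was proved above.

**Upper bounds.** Let $\delta=L^{-2}$. Send the tasks with $X\in(\delta,\delta+q_1]$ to agent 1, and split the others evenly at random among agents $2,\dots,n$. Here $q_i=(1-\varepsilon_i)/(na)$, and we choose

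- in the balanced case, $\varepsilon_i=\varepsilon$ for all $i$;
- in the unrestricted case, $\varepsilon_2=\dots=\varepsilon_n=\varepsilon L^{-1/2}$ and $\varepsilon_1=n\varepsilon-(n-1)\varepsilon_2$.

In both cases $\sum_iq_i=1$ and $q_i\to1/n$.

The importance of agent 1's tasks is $\delta$ plus a uniform variable on $[0,q_1]$. By (3) and (8), his contribution to $J$ is
$$\frac{q_1}{\varepsilon_1}\Big(\delta+(1+o(1))\frac\sigma{\rho L}\Big)\sim\frac{\varepsilon}{n\varepsilon_1}J(p^\circ).$$
This is asymptotic to $J(p^\circ)/n$ in the first case and to $J(p^\circ)/n^2$ in the second.

Now let $i\ge2$. Put $c=\rho/(4n\sigma)$ and $z_\varepsilon=\sigma(-L+2c)$. For small $\varepsilon$, the tasks with $X\le\delta$ give $F_i(z_\varepsilon)\ge(\delta/n)\Phi(-L+c)$. By (7) and the Gaussian tail estimate,
$$\pi_i(Z>z_\varepsilon)=O(L^3e^{-cL}).$$
Every other task of agent $i$ has $X>3/(4n)$, so for such a task $Z\le z_\varepsilon$ implies $N\le-L-c$. By (7),
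$$\pi_i(X>\delta,\ Z\le z_\varepsilon)\le\frac{\Phi(-L-c)}{q_i\varepsilon_i}=O(L^{1/2}e^{-cL}).$$
Hence $\pi_i[X]\le\delta+\pi_i(X>\delta)=O(L^{-2})$. Agent $i$ therefore contributes $O(L^{-3/2}/\varepsilon)=o(J(p^\circ))$ to $J$. ∎

## Appendix E: Proof of Proposition 5

Take any sequence $a\to1$ and any corresponding balanced routings. Let $\nu_i$ be the law of $(x,w)=(X,N)/L$ under $\pi_i$. Then
$$\frac{\varepsilon}{L}J(p)=\frac1n\sum_i\int x\,d\nu_i .$$
By (7),
$$\nu_i(x^2+w^2>t^2)\le(n/\varepsilon)e^{-t^2L^2/2}=n\varepsilon^{t^2-1}.$$
So every subsequence has a further subsequence along which each $\nu_i$ converges weakly, together with its mean, to a law $\bar\nu_i$ on the closed unit disk. It suffices to bound the means of these limits. The second inequality in (7) gives
$$F_i(-\tau L)/\varepsilon\to\infty\quad\Longrightarrow\quad\bar\nu_i(\rho x+\sigma w\le-\tau)=1. \tag{9}$$
If the hypothesis of (9) holds for all $\tau\in(0,1)$, then $\bar\nu_i$ is the point mass at $(-\rho,-\sigma)$. We use throughout that $\Phi(-\tau L)=\varepsilon^{\tau^2+o(1)}$ for $\tau>0$.

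**The fair coin.** Here $F_i=\Phi/n$, so every $\bar\nu_i$ is this point mass. Hence $J(p^\circ)\sim-\rho L/\varepsilon$.

**Lower bound.** Since $\sum_iF_i=\Phi$, along a further subsequence one fixed agent satisfies $F_i(-L+\sqrt L)\ge\Phi(-L+\sqrt L)/n$. The right side divided by $\varepsilon$ tends to infinity. So (9) applies to this agent for every $\tau<1$, and his limiting mean of $x$ is $-\rho$.

Next choose $K$ with $\mathbb P(|X|>K)\le1/(2n)$. By balance, every agent receives mass at least $1/(2n)$ from $\{|X|\le K\}$. Thus, for $0<\tau<\sigma$,
$$F_i(-\tau L)\ge\frac1{2n}\Phi\Big(-\frac{\tau L+K}\sigma\Big)=\varepsilon^{\tau^2/\sigma^2+o(1)}.$$
By (9), every $\bar\nu_i$ is supported on the circular segment
$$S=\{x^2+w^2\le1,\ \rho x+\sigma w\le-\sigma\}.$$
If $\rho\ge\sigma$, then $(-1,0)\in S$. Otherwise the minimum of $x$ over $S$ is attained on the chord, whose endpoints are $(0,-1)$ and $(-2\rho\sigma,\rho^2-\sigma^2)$. In both cases $\min_Sx=-\hat\rho$. Therefore
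$$\liminf\frac\varepsilon LJ(p)\ge-\frac{\rho+(n-1)\hat\rho}n .$$

**Upper bound.** Note that $\hat\rho>\rho$, and fix $t\in(\rho,\hat\rho)$. Send the tasks with $X\in(-tL,c_\varepsilon]$ to agent 1, where $c_\varepsilon$ is chosen to make his share $1/n$. Then $c_\varepsilon\to\Phi^{-1}(1/n)$. Split the other tasks evenly at random among agents $2,\dots,n$.

For $\tau\in(0,1)$ and small $\varepsilon$,
$$F_1(-\tau L)\ge\mathbb P(-tL<X\le-\tau\rho L)\,\Phi(-\tau\sigma L)=\varepsilon^{\tau^2+o(1)}.$$
So agent 1 has limiting mean $-\rho$.

Write $\rho=\sin\alpha$ and $t=\sin\theta$, with $0<\alpha<\theta<\min\{2\alpha,\pi/2\}$. Then
$$\rho t+\sigma\sqrt{1-t^2}=\cos(\theta-\alpha)>\cos\alpha=\sigma.$$
We may therefore choose $v\in(0,\sqrt{1-t^2})$ with $\tau:=\rho t+\sigma v>\sigma$. For $i\ge2$,
$$F_i(-\tau L)\ge\frac{\Phi(-tL)\,\Phi(-vL)}{n-1}=\varepsilon^{t^2+v^2+o(1)}.$$
By (9), $\bar\nu_i$ is supported on $\{\rho x+\sigma w\le-\tau\}$. Since $\tau>\sigma$, this set contains no point of the unit disk with $x\ge0$. Moreover $\bar\nu_i(-t<x<0)=0$, because agent $i$ receives no task from $(-tL,c_\varepsilon]$. So $\bar\nu_i$ is supported on $\{x\le-t\}$, and
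$$\limsup\frac\varepsilon LJ(p)\le-\frac{\rho+(n-1)t}n .$$
Letting $t\uparrow\hat\rho$ and using $C=\kappa J$ completes the proof. ∎
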